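# Population Recovery in Small Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dvir, Rao, Wigderson and Yehudayoff proved that DNF formulas can be PAC-learned in polynomial time from random restrictions, if each variable stays alive with probability $\mu\ge 0.365$. Their proof goes through population recovery, and its hard part is the construction of a robust local inverse of the binomial matrix. Later proofs handle every constant $\mu>0$, using complex analysis or bounds on orthogonal polynomials.

We construct such an inverse, for every constant $\mu>0$, by a short induction that uses only binomial expansions and the triangle inequality. The construction undoes the erasures in a constant number of small steps and discards a negligible tail after each step. From it we derive complete proofs of the population recovery theorem and the DNF learning theorem.

## 1 Introduction

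Suppose that each element of an unknown set is shown to us independently with probability $\mu$, and we want to know whether the set is empty. One observation cannot tell us. We can still try to give it a numerical *score* whose expectation is nearly $1$ for the empty set and nearly $0$ for every other set. The scores must be moderate in size, so that averaging them is cheap.

This question is the core of the main results of Dvir, Rao, Wigderson and Yehudayoff [DRWY12]. We give an elementary answer.

### 1.1 Restriction Access and Population Recovery

In the *restriction access* model of [DRWY12], a learner receives a random input, together with what is left of the target formula once a random subset of the variables is fixed according to that input. In *population recovery*, a learner receives random strings from an unknown distribution, with most coordinates erased. In both problems $\mu$ is the probability that a coordinate stays alive.

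We prove the following for every constant $\mu>0$. These results contain Theorems 5.2, 5.5, 6.2 and 6.3 of [DRWY12].

1. DNF formulas are properly PAC-learnable in polynomial time with restriction access (Theorem 3.2).
2. Population recovery and individual recovery are solvable in polynomial time (Theorems 3.4 and 4.1).
3. The binomial matrix has explicit robust local inverses of polynomial norm and logarithmic support (Theorem 4.2).

The decision tree learner of [DRWY12] is independent of these results and already elementary, so we do not revisit it.

### 1.2 Inverting in Small Steps

Let $B(\mu)$ be the matrix whose $(i,j)$ entry is the probability of seeing $j$ out of $i$ elements. We want a vector of scores $u$ for which $B(\mu)u$ is close to $e_0=(1,0,0,\dots)$. The exact solution is $B(1/\mu)e_0$, which grows exponentially when $\mu<1/2$.

Write $B(1/\mu)=B(c)^t$, where $c\le 6/5$ and $t$ is a constant. Multiplying by $B(c)$ turns a vector that decays like $4^{-j}$ into one that decays like $2^{-j}$. The new vector has a negligible tail, which we delete. What remains decays like $4^{-j}$ again, with a polynomially larger constant in front. We can therefore repeat this $t$ times.

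### 1.3 Related Work

The inverse in [DRWY12] is a smoothly damped version of the exact solution. Its error is an alternating sum, which is bounded in three ranges using entropy estimates, a Beta integral and Stirling's formula. Batman, Impagliazzo, Murray and Paturi [BIMP13] extended the analysis to $\mu>1-1/\sqrt2$. Wigderson and Yehudayoff [WY12] obtained quasi-polynomial time for all $\mu>0$.

Moitra and Saks [MS13] were the first to obtain polynomial time for all $\mu>0$. They used linear programming duality and Hadamard's three-circle theorem. The simplest previous proofs we know are due to De, O'Donnell and Servedio [DOS17] and to Polyanskiy, Suresh and Wu [PSW17]. Both analyze a linear program through a Möbius map and Hadamard's three-lines theorem. Section 5 of [PSW17] also gives an explicit estimator, which truncates the exact solution at a random index as in [OSW16]. Its error is controlled by a classical inequality for Laguerre polynomials.

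So the range of $\mu$ here is not new; our contribution is the proof. It has no linear program, complex numbers or special functions, and it never estimates the cancellation in an alternating sum. The cost is a polynomial of higher degree than in [MS13, DOS17, PSW17] (see Section 5).

Moving in small steps and truncating is an old idea. It is Weierstrass's chain-of-disks method of analytic continuation, which Henrici [Hen66] put in matrix form and whose loss of accuracy Trefethen [Tre20] quantified. As we recall, stepwise continuation has also been proposed for inverting binomial losses in photodetection [Her96] and in packet sampling [HV06]. We are not aware of its earlier use for population recovery.

Our reductions follow the outline of [DRWY12]. From there we take the search over prefixes (see also [GL89]), the pre-processing step, and the split into short and long terms. We identify the short terms exactly, which keeps the hypothesis within $k$ terms. We also treat collapsed restrictions as a small bias in one expectation.

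### 1.4 Organization

Section 2 fixes the model. Section 3 states two tools and uses them to learn DNF formulas. Section 4 solves population recovery and proves both tools. The construction itself is in Section 4.4, which needs only the definition of $B$ from Section 4.2.

## 2 The Formal Setting

Fix a constant $0<\mu_0<1$. Throughout, $\mu\ge\mu_0$, and algorithms know $\mu_0$ but need not know $\mu$. Implied constants and degrees of polynomials depend only on $\mu_0$. The case treated in [DRWY12] is $\mu_0=0.365$.

The *live set* $L\subseteq[n]$ contains each index independently with probability $\mu$. The other indices are *dead*. A *term* $T$ is a set of literals, at most one per variable, read as a conjunction. Its *live part* $T_L$ consists of its literals on live variables. A *DNF formula* is a multiset of terms, read as a disjunction.

**Definition 2.1 (Restriction Sampler).** Let $F$ be a DNF formula and let $\nu$ be a distribution on $\{0,1\}^n$. A sample consists of $x\sim\nu$, an independent live set $L$, and the following simplification of $F$.

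- If some term that is true at $x$ has no live variable, the simplification is the constant $1$. We say that the sample *collapses*.
- Otherwise, the simplification *displays* the live parts of exactly those terms whose dead literals are all true at $x$. They are given with multiplicity and in no particular order.

This is the sampler of [DRWY12] with their rule $\mathcal S_{DNF}$. The learner can compute $F(x)$ by evaluating the simplification at $x$. A sample with $F(x)=0$ never collapses.

**Estimates.** We use Hoeffding's inequality [Hoe63]: the average of $N$ independent copies of a random variable in $[-K,K]$ differs from its mean by more than $\alpha$ with probability at most $2\exp(-N\alpha^2/(2K^2))$. Thus the mean can be *estimated within $\alpha$*, with failure probability $\delta'$, from $O(K^2\alpha^{-2}\log(2/\delta'))$ samples.

Every randomized step below uses fresh samples, and there are polynomially many steps as long as none fails. We give each step failure probability $\delta'=\delta/\mathsf{poly}$, and halt if the time bound is exceeded. By the union bound, we may assume in the analysis that all steps succeed.

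## 3 Learning DNF Formulas

**Definition 3.1 (Proper Learning).** A *proper learner* is given $n,k\ge1$, parameters $\varepsilon,\delta\in(0,1)$, and the sampler for an unknown $\nu$ and an unknown $F$ with at most $k$ terms. With probability at least $1-\delta$, it outputs a DNF formula $h$ with at most $k$ terms such that $\mathbb P_{x\sim\nu}[h(x)\ne F(x)]\le\varepsilon$.

**Theorem 3.2.** *There is a proper learner that works for all $\mu\ge\mu_0$ and runs in time $\mathsf{poly}(n,k,1/\varepsilon,\log(1/\delta))$.*

We first describe population recovery and the two tools that solve it. The learner uses the same tools.

### 3.1 Population Recovery

**Definition 3.3 (PRP).** Let $M$ be an unknown matrix with rows in $\Sigma^n$, and let $\pi$ be an unknown distribution on its rows. A sample is a row drawn from $\pi$, with the entries outside an independent live set erased. Given $p\in(0,1]$, the *population recovery problem* asks for a list that contains only rows of $M$ and includes every row of probability at least $p$.

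**Theorem 3.4.** *For all $\mu\ge\mu_0$, PRP can be solved with probability at least $1-\delta$ in time $\mathsf{poly}(n,1/p,\log(1/\delta))$.*

The first tool is the scoring rule from the introduction. Call $u=(u_0,u_1,\dots)$ an *$(\eta,K)$-test* if $|u_j|\le K$ for all $j$, and
$$\big|\,\mathbb E_L\,u_{|S\cap L|}-\mathbf 1_{\{S=\emptyset\}}\big|\le\eta\qquad\text{for every }S\subseteq[n].\tag{1}$$

**Lemma 3.5 (Test).** *Given $0<\eta\le1/2$ and samples of $L$, one can compute an $(\eta,K)$-test with probability at least $1-\delta$ in time $\mathsf{poly}(1/\eta,\log(1/\delta))$. Here $1\le K\le\mathsf{poly}(1/\eta)$ is determined by $\eta$ and $\mu_0$.*

A test can recognize prefixes. For $y\in\Sigma^n$ and $v\in\Sigma^j$, let
$$\Delta(y,v)=\{i\le j: y_i\ne v_i\}.$$
The score $u_{|\Delta(y,v)\cap L|}$ can be computed from $L$ and the live entries of $y$. By (1), its mean is within $\eta$ of the indicator that $y$ begins with $v$.

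The second tool finds heavy strings. A *weight* is a finitely supported function $W:\Sigma^n\to[0,1]$ of total mass at most $1$. For a shorter string $v$, let $W(v)$ be the total weight of the strings that begin with $v$.

**Lemma 3.6 (Search).** *Let $W$ be a weight, let $\Gamma\subseteq\Sigma$ be a given finite set, and let $0<p\le 1$. Suppose we can estimate $W(v)$ within $p/4$ for any $v$. Then with at most $4n|\Gamma|/p$ estimates we can compute a list that includes every $y\in\Gamma^n$ with $W(y)\ge p$, and contains only strings $y\in\Gamma^n$ with $W(y)\ge p/4$.*

### 3.2 The Learning Algorithm

*Proof of Theorem 3.2.* Put $p=\varepsilon/k^2$ and $\eta=p/16$, and compute an $(\eta,K)$-test $u$. Set
$$Q=\lceil \ln(kK/\eta)/\mu_0\rceil,\qquad \gamma=\varepsilon\mu_0^Q/2 .$$
Both $K$ and $1/\gamma$ are at most $\mathsf{poly}(k/\varepsilon)$. Call a term *short* if it has at most $Q$ literals, and *long* otherwise.

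**Pre-processing.** Estimate $\mathbb P[F(x)=0]$ within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output the constant $1$ (the empty term), whose error is at most $\varepsilon$. From now on, $\mathbb P[F(x)=0]\ge\varepsilon/2$.

**Short terms.** For any short term $C$, let $E_C$ be the event that $F(x)=0$ and all variables of $C$ are alive. Then $\mathbb P[E_C]\ge\gamma$. If $C$ belongs to $F$, it is displayed whenever $E_C$ occurs. Take $\lceil\ln(k/\delta')/\gamma\rceil$ samples, and call the short terms displayed in them *candidates*. Except with probability $\delta'$, every short term of $F$ is a candidate.

We now decide whether a candidate $C$ belongs to $F$. Say that $T$ *extends $C$ at $x$* if $T\supseteq C$ and all literals of $T\setminus C$ are true at $x$. Define
$$Z_C=\mathbf 1_{E_C}\cdot\Big(-\frac12+\sum_{T\in F:\ T\text{ extends }C\text{ at }x}u_{|T_L\setminus C|}\Big).$$
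On $E_C$, a term of $F$ extends $C$ at $x$ exactly when it contributes a displayed live part that extends $C$ at $x$. So the learner can compute $Z_C$. Also, $|Z_C|\le kK+1$.

Condition on $E_C$ and on $x$. This fixes the terms in the sum, and they include all copies of $C$ in $F$. The variables outside $C$ are still alive independently with probability $\mu$. Apply (1) to the variables of each $T\setminus C$. It shows that the conditional mean of the sum is within $k\eta\le1/4$ of the number of copies of $C$ in $F$. Hence $\mathbb E Z_C\ge\gamma/4$ if $C\in F$, and $\mathbb E Z_C\le-\gamma/4$ otherwise.

$$\boxed{\text{Estimate }\mathbb E Z_C\text{ within }\gamma/8,\text{ and keep }C\text{ if the estimate is positive.}}$$

We keep exactly the short terms of $F$. Let $F_1$ be their disjunction.

**Long terms.** Identify a term with the string in $\{-1,0,1\}^n$ that records whether each variable is negated, absent or unnegated. If $F_1(x)=0$, let $\sigma_x$ be the multiset of terms of $F$ that are true at $x$. If $F_1(x)=1$, let $\sigma_x$ be empty. Define a weight $W$ and scores $Y_v\in[-K,K]$ by
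$$W(v)=\frac1k\,\mathbb E_x\,\#\{T\in\sigma_x: T\text{ begins with }v\},\qquad Y_v=\frac1k\sum_{T\in\sigma_x}u_{|\Delta(T,v)\cap L|}.$$
Applying (1) for each fixed $x$ gives $|\mathbb E Y_v-W(v)|\le\eta$.

The learner can almost always compute $Y_v$. If $F_1(x)=1$, then $Y_v=0$. If $F_1(x)=0$ and the sample does not collapse, then the displayed terms that are true at $x$ are exactly the live parts of the members of $\sigma_x$. Together with $L$, these determine $Y_v$.

In the remaining case, some long term has no live variable. This has probability at most $k(1-\mu)^Q\le\eta/K$. The learner then uses $0$ in place of $Y_v$, which changes the mean by at most $\eta$. The total bias is at most $2\eta=p/8$, so the learner can estimate $W(v)$ within $p/4$ in polynomial time.

Run the search of Lemma 3.6 with $\Gamma=\{-1,0,1\}$, and let $F_2$ be the disjunction of the terms it lists.

$$\boxed{\text{Output }h=F_1\vee F_2.}$$

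**Correctness.** Each listed term has positive weight, so it belongs to $F$. Thus $h$ has at most $k$ terms, and $h\le F$. If $h(x)\ne F(x)$, then $\sigma_x$ contains a term of $F$ that was not listed. Each such term $T$ satisfies $\mathbb P[T\in\sigma_x]\le kW(T)<kp$. The error of $h$ is therefore at most $k^2p=\varepsilon$. $\square$

## 4 Solving PRP in Small Steps

Section 4.1 proves Lemma 3.6 and solves PRP given a test. Section 4.2 states the result on robust local inverses and the proposition behind it. Section 4.3 turns that proposition into a test, and Section 4.4 proves it.

### 4.1 Individual Recovery

For a string $v$ of length at most $n$, let $P(v)$ be the probability that a row drawn from $\pi$ begins with $v$. The *individual recovery problem* is to estimate $P(v)$ for a given $v$.

**Theorem 4.1.** *For all $\mu\ge\mu_0$, one can estimate $P(v)$ within $p$, with probability at least $1-\delta$, from $\mathsf{poly}(1/p,\log(1/\delta))$ samples. Apart from comparing each sample with $v$, the running time obeys the same bound.*

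*Proof.* Compute a $(p/2,K)$-test $u$. Give a sample that comes from row $y$ the score $u_{|\Delta(y,v)\cap L|}$. By (1), the mean score is within $p/2$ of $P(v)$. Estimate this mean within $p/2$. $\square$

*Proof of Lemma 3.6.* Let $S_0$ contain only the empty string. For $j=1,\dots,n$, extend each member of $S_{j-1}$ by each symbol of $\Gamma$, and let $S_j$ consist of the extensions whose estimated weight is at least $p/2$. Output $S_n$.

Every member of $S_j$, for $j\ge1$, has weight at least $p/4$. Hence $|S_j|\le4/p$, which bounds the number of estimates. If $y\in\Gamma^n$ and $W(y)\ge p$, then every prefix of $y$ has weight at least $p$ and is kept. $\square$

*Proof of Theorem 3.4.* Let $\Gamma$ be the set of symbols seen in $\lceil\ln(n/(p\delta'))/(p\mu_0)\rceil$ samples. At most $1/p$ rows have probability at least $p$, and each entry of such a row shows up in a sample with probability at least $p\mu_0$. So all these rows lie in $\Gamma^n$, except with probability $\delta'$. Now apply Lemma 3.6 to the weight $P$, using the estimates of Theorem 4.1. $\square$

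### 4.2 Robust Local Inverses

Vectors and matrices are indexed by $0,1,2,\dots$. For any real $c$, define the *binomial matrix* by
$$B(c)_{i,j}=\binom ij c^j(1-c)^{i-j}\quad\text{for }j\le i,\qquad B(c)_{i,j}=0\quad\text{for }j>i.$$
It is lower triangular, so every entry of a product is a finite sum. If $|S|=i$, then $\mathbb E_L\,u_{|S\cap L|}=(B(\mu)u)_i$. Thus (1) holds whenever $\|B(\mu)u-e_0\|_\infty\le\eta$.

**Theorem 4.2.** *Let $0<\varepsilon\le1/2$. For every $\mu\in[\mu_0,1]$ there is an explicit vector $u(\mu)$, supported on $\{0,\dots,O(\log(1/\varepsilon))\}$, such that*
$$\|B(\mu)u(\mu)-e_0\|_1\le\varepsilon\qquad\text{and}\qquad\|u(\mu)\|_1\le\mathsf{poly}(1/\varepsilon).$$
*Moreover, $\|u(\mu)-u(\mu')\|_1\le\mathsf{poly}(1/\varepsilon)\,|\mu-\mu'|$ for all $\mu,\mu'\in[\mu_0,1]$.*

The $\ell_1$ norm dominates the Euclidean and maximum norms. Keeping the first $n+1$ coordinates gives the same statement for the $(n+1)\times(n+1)$ binomial matrix of [DRWY12].

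Both Lemma 3.5 and Theorem 4.2 come from one construction. Let $a,t\ge1$ be integers, let $1\le c\le6/5$, and put $D_s=2^sa$. Start with $u^{(0)}=e_0$, and for $s=0,\dots,t-1$ let

$$\boxed{u^{(s+1)}=B(c)\,u^{(s)},\ \text{with all entries of index greater than }D_s\text{ set to zero.}}$$

**Proposition 4.3.** *We have $\|u^{(t)}\|_1\le2^{D_t}$, and for every $0<\mu\le c^{-t}$,*
$$\big\|B(\mu)u^{(t)}-B(\mu c^t)e_0\big\|_1\le t\,2^{-a}/\mu .$$

### 4.3 Choosing the Parameters

Fix the constant $t=\lceil\log_{6/5}(1/\mu_0)\rceil$. The function $\mu\mapsto\mu^{-1/t}$ maps $[\mu_0,1]$ into $[1,6/5]$, and its derivative there is at most $\mu_0^{-2}$ in absolute value.

*Proof of Lemma 3.5.* Let $a=\lceil\log_2(2t/(\eta\mu_0))\rceil$ and $c_*=\mu^{-1/t}$. By estimating $\mu=\mathbb P[1\in L]$, compute a rational number within $\eta/(4t)$ of $c_*$. Subtract $\eta/(4t)$, and let $c$ be the maximum of the result and $1$. Then $1\le c\le c_*$ and $c/c_*\ge1-\eta/(2t)$, so
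$$1-\eta/2\le(c/c_*)^t=\mu c^t\le1.$$

The $i$th entry of $B(\mu c^t)e_0$ is $(1-\mu c^t)^i$. This equals $1$ for $i=0$ and lies in $[0,\eta/2]$ otherwise. By Proposition 4.3, $\|B(\mu)u^{(t)}-e_0\|_\infty\le\eta$. Hence $u^{(t)}$ is an $(\eta,K)$-test with
$$K=2^{D_t}=(2^a)^{2^t}=\mathsf{poly}(1/\eta).$$
Computing it takes $t$ rational matrix-vector products in dimension $O(\log(1/\eta))$. $\square$

The algorithms do not use Theorem 4.2. We prove it to recover the full statement of Theorem 6.3 of [DRWY12].

*Proof of Theorem 4.2.* Take $a=\lceil\log_2(t/(\varepsilon\mu_0))\rceil$, $c=\mu^{-1/t}$ and $u(\mu)=u^{(t)}$. Write $D=D_t=O(\log(1/\varepsilon))$. Since $B(1)e_0=e_0$, all claims but the last follow from the construction and Proposition 4.3.

For the last claim, regard row $i$ of $B(c)$ as a list of polynomials in $c$. They have degree at most $i$, and the absolute values of all their coefficients sum to $3^i$. Step $s$ uses only rows $i\le D_s$, and $D_0+\dots+D_{t-1}\le D$. So each entry of $u^{(t)}$ is a polynomial in $c$ of degree at most $D$ whose absolute coefficients sum to at most $3^D$. Its derivative on $[1,6/5]$ is at most $D4^D$ in absolute value. At most $D$ of these polynomials are nonzero, so $\|u(\mu)-u(\mu')\|_1\le D^24^D\mu_0^{-2}|\mu-\mu'|$. $\square$

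**Remark 4.4.** As in [DRWY12], logarithmic independence suffices. Suppose $L$ is only $r$-wise independent, with marginals $\mu$. Then (1) is unaffected for $|S|\le r$. For larger $S$, the count $|S\cap L|$ is at least a variable $X\sim\mathrm{Bin}(r,\mu)$. Our test vanishes beyond index $D_t$, so by Markov's inequality
$$|\mathbb E\,u_{|S\cap L|}|\le K\,\mathbb P[X\le D_t]\le K\,2^{D_t}\,\mathbb E\,2^{-X}=K^2(1-\mu/2)^r.$$
This is at most $\eta$ for some $r=O(\log(1/\eta))$. The DNF learner also uses events determined by $Q$ further variables, so $(r+Q)$-wise independence suffices for it.

### 4.4 Analysis of the Construction

We need two standard facts:
$$B(b)B(c)=B(bc)\quad\text{for all real }b,c,\tag{2}$$
$$\|B(\lambda)y\|_1\le\|y\|_1/\lambda\quad\text{for }0<\lambda\le1.\tag{3}$$

For (2), the binomial theorem shows that $B(c)$ maps the vector $(z^j)_j$ to $\big((1-c(1-z))^i\big)_i$. So both sides of (2) map it to $\big((1-bc(1-z))^i\big)_i$, and we compare coefficients of $z^j$. For (3), the entries of $B(\lambda)$ are nonnegative, and by the binomial series column $j$ sums to $\lambda^j\sum_{i\ge j}\binom ij(1-\lambda)^{i-j}=1/\lambda$.

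*Proof of Proposition 4.3.* We show by induction on $s$ that
$$|u^{(s)}_j|\le2^{D_s-a}\,4^{-j}\quad\text{for all }j.\tag{4}$$
This holds for $u^{(0)}=e_0$, since $D_0=a$. Assume it for $s$, and let $w=B(c)u^{(s)}$. Because $1\le c\le6/5$,
$$|w_i|\le2^{D_s-a}\sum_{j\le i}\binom ij\Big(\frac c4\Big)^j(c-1)^{i-j}=2^{D_s-a}\Big(\frac{5c}4-1\Big)^i\le2^{D_s-a}\,2^{-i}.\tag{5}$$
The entries we keep have $i\le D_s$, so $2^{-i}\le2^{D_s}4^{-i}$. Since $D_{s+1}=2D_s$, this proves (4) for $s+1$. Summing (4) over $j$ gives $\|u^{(t)}\|_1\le2^{D_t}$.

By (5), the entries we delete satisfy
$$\|w-u^{(s+1)}\|_1\le2^{D_s-a}\sum_{i>D_s}2^{-i}=2^{-a}.$$
Put $\lambda_s=\mu c^{t-s}\in[\mu,1]$. By (2), $B(\lambda_s)u^{(s)}=B(\lambda_{s+1})w$. So by (3),
$$\big\|B(\lambda_{s+1})u^{(s+1)}-B(\lambda_s)u^{(s)}\big\|_1\le2^{-a}/\mu .$$
Summing over $s=0,\dots,t-1$ completes the proof. $\square$

## 5 Conclusions and Open Problems

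Polynomial-time population recovery, and with it DNF learning from restrictions, follows from the single estimate (5) applied a constant number of times.

Each step squares the bound on the scores. The final bound is a polynomial in $1/\eta$ of degree $2^t\le2\mu_0^{-3.81}$, which is $64$ for $\mu_0=0.365$. The theorems of [DRWY12] leave the degree unspecified, but the optimal degree is known to be of order $1/\mu_0$ [DOS17, PSW17], and our argument does not reach it. We leave open whether an argument that uses only the triangle inequality in this way can do so.
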